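\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Anonymous function computation and quantized consensus\\ in infinite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hendrickx, Olshevsky, and Tsitsiklis studied the functions of the input frequencies that anonymous finite automata can compute on a finite port-labeled network of unknown size. The same automata can be run on an infinite network. We determine when their outputs can be made to settle there, for unimodular (that is, statistically homogeneous) random networks. For every function that is computable on finite networks, we give a finite-memory algorithm that stays exact on them and that, on every unimodular network, almost surely settles at each node on the correct value, provided that the function is constant near the frequency vector among vectors with the same support. At every other frequency vector, any algorithm that is correct on rings, even with infinite memory, fails to settle for some ergodic input on the line. In contrast, quantized consensus is almost surely attainable on every unimodular network. We also show that an algorithm that always agrees on rings, and settles for all ergodic inputs on the line, cannot separate rings with under $1\%$ ones from rings with over $99\%$ ones. The positive results rest on a local rule that grows finite clusters whose frequencies converge to those of the network.
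\end{abstract}

\section{Introduction}

A distributed algorithm is often called scalable when neither its code nor its memory depends on the number of agents. Such an algorithm is well defined on an infinite network, and its behavior there describes what a typical agent of a very large system experiences. Three standard tasks illustrate the issues that arise.

\medskip
\noindent{\bf (a) Majority voting:} The nodes of an infinite lattice or tree hold bits, a fraction $p_1$ of which are ones. The bits may be strongly correlated, with arbitrarily large regions in which the minority dominates. Each node should eventually report whether $p_1>1/2$, and never change its report again.

\noindent{\bf (b) Quantized consensus:} The nodes hold piles of pebbles and should level them to within one pebble \cite{KBS07}. In an infinite network some redistribution may always be going on somewhere, but each individual pile should come to rest.

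\noindent{\bf (c) Agreement with a safety margin:} The nodes must report $0$ if fewer than $1\%$ of the bits are ones, and $1$ if more than $99\%$ are. In between, either report is acceptable, as long as it is unanimous.
\medskip

Hendrickx, Olshevsky, and Tsitsiklis \cite{HOT09,HOT11} introduced a model in which all three tasks are solvable on finite networks. They showed that a computable function must have the form $h(p)$, where $p$ is the vector of frequencies of the initial values, and that every measurable $h$ on the simplex can be computed outside a set of small volume. A finite network, however, can only present a rational $p$, and these vectors have volume zero. All other points of the simplex belong to infinite networks. This suggests the question of this paper: \emph{at which points $p$ can automata that compute $h$ on finite networks also deliver $h(p)$ on infinite ones?} Our setting has the following features.

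\smallskip
\noindent{\bf Unchanged agents:} As in \cite{HOT09}, the agents are deterministic, synchronous, and anonymous. They can tell their links apart, and they have a bounded number of bits per link.

\smallskip
\noindent{\bf Statistical homogeneity:} The network is unimodular \cite{AL07}, which is a standard way of giving a meaning to frequencies in an infinite graph. We make no assumption of independence, mixing, or slow growth, and the agents do not know the law of the network.

\smallskip
\noindent{\bf Settling node by node:} Every output must eventually stop changing, at a time that may depend on the node.

\subsection{Goal and contribution}

Call a point $p$ \emph{regular} if $h$ is constant on the nearby rational points that have the same support as $p$. We prove that, for every $h$ that is computable on finite networks, regularity is the exact answer to our question. A single finite-memory algorithm computes $h$ on all finite networks, and almost surely settles on the correct value on all unimodular networks with a regular frequency vector (Theorem \ref{thm:suff}). At any other point, every algorithm that computes $h$ on rings oscillates forever for some ergodic input on the line, even if it has infinite memory (Theorem \ref{thm:nec}). Thus task (a) is solvable on unimodular networks precisely when $p_1\neq 1/2$.

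Task (b) has no exceptional points. On every unimodular network, the piles can be made to settle almost surely on the two integers nearest the mean, with at most $K^2$ changes per pile in expectation when the initial piles have at most $K$ pebbles (Theorem \ref{thm:pebbles}).

Task (c) looks the easiest, because it seems to avoid ties. Yet no algorithm solves it on all rings and also settles for all ergodic inputs on the line (Theorem \ref{thm:margin}). Unanimity is the obstacle: any continuous function of $p$ can be approximated if different nodes may settle on slightly different values (Corollary \ref{cor:cont}).

The method of \cite{HOT09} does not extend to this setting. It relies on tracking a global maximum, which is impossible on the line (Corollary \ref{cor:max}). Nor is it enough to average over larger and larger connected sets. In a tree, for instance, such a set has a boundary comparable to its volume, and its average need not be representative. We let each cluster merge only with one of its most dissimilar neighbors. A variance estimate then shows that a cluster with a persistently dissimilar neighbor cannot keep growing, and a rendezvous argument shows that it cannot stay still either. One consequence for finite networks is that on bounded-degree expanders, away from the discontinuities of $h$, most nodes settle in a time that does not depend on the size (Corollary \ref{cor:exp}).

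We do not obtain convergence rates, and we do not treat infinite networks that are not unimodular.

\subsection{Overview of previous work}

The algorithms of \cite{HOT09,HOT11} concern finite graphs, as do later results on majority by finite automata \cite{CGHE21} and on computing frequencies with memory that grows with the network \cite{DV22}.

The closest work on infinite graphs is that of Bu\v{s}i\'c, Fat\`es, Mairesse, and Marcovici \cite{BFMM13}. For independent bits, they decide the majority with two-state rules on $\Z^d$, $d\geq2$, and on regular trees, and with a four-state rule on $\Z$. Each rule is tailored to its graph. We use more states, and so say nothing about their two-state problem on $\Z$. In return, one algorithm covers all unimodular graphs and all invariant inputs, and majority can be replaced by any computable function. Benjamini et al.\ \cite{BCOTT16} analyze majority dynamics on unimodular networks by combining a potential function with mass transport, an idea that we reuse for the pebbles. Averaging of independent real values on infinite graphs is studied in \cite{EPP25,GV25}; there, the nodes store real numbers.

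Our clusters are related to a theorem of Tucker-Drob, by which every ergodic measure-preserving graph has an ergodic hyperfinite subgraph; see Miller and Tserunyan \cite{MT17}. Tserunyan \cite{Ts22} generalized it and proved a pointwise ergodic theorem along increasing finite connected partitions. The existence of partitions with the correct limiting averages is therefore known, in greater generality than we need. Those partitions are constructed for a given measure, and are only required to be Borel. What is new in Theorem \ref{thm:key} is that one explicit local rule works for all unimodular laws at once, and that finite automata can execute it. Our proof does not use these results.

Several tools are classical: merging of fragments \cite{GHS83}, local synchronization \cite{Aw85}, and the use of a tree of automata as a Turing tape \cite{RFH72,IL94}. The proof of Theorem \ref{thm:nec} combines the padding of rings \cite{LB95} with a nested construction of the kind used to defeat estimators for ergodic processes \cite{GMY98,OW07}. Topological obstructions to testing, in the spirit of Theorem \ref{thm:margin}, appear for independent samples in \cite{DP94}.

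\section{Formal description of the model}

A \emph{network} $\cN$ consists of (i) a connected undirected simple graph, finite or countable, with at least two nodes and with finite degrees $d(i)$; (ii) a numbering of the edges at each node $i$ by \emph{ports} $1,\ldots,d(i)$; and (iii) initial values $x_i\in X=\{0,\ldots,K\}$.

An \emph{algorithm} is a family of automata $(A_d)_{d\geq1}$, as in \cite{HOT09}. A node of degree $d$ holds its initial value, a memory state in $Z_d$, an output in $Y$, and one outgoing message in $M$ for each port. Everything except the initial value starts blank. At each time step, the node applies $A_d$ to its own state and to the messages arriving at its ports. The sets $Y$ and $M$ are finite, and $\log|Z_d|=O(d)$. We speak of \emph{infinite memory} when the $Z_d$ are allowed to be countable. The output $y_i(t)$ depends only on the ball of radius $t$ around $i$. Node $i$ \emph{settles on} $y$ if $y_i(t)=y$ for all large $t$.

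Let $D$ be the simplex of probability vectors on $X$, and let $D_\Q$ be its set of rational points. The norm $\|\cdot\|$ on vectors is the maximum norm. Let $\xi_i\in D$ be the unit vector indexed by $x_i$. The \emph{frequency vector} of a finite set of nodes $C$ is $p(C)=|C|^{-1}\sum_{i\in C}\xi_i$. An algorithm \emph{computes} $h:D_\Q\to Y$ on a finite network with frequency vector $p$ if all nodes settle on $h(p)$. The function $h$ is \emph{computable} if some finite-memory algorithm computes it on all finite networks.

A point $p\in D$ is \emph{regular} for $h$ if, for some $\eta>0$, the function $h$ is constant on
\[
\{q\in D_\Q:\ \operatorname{supp}q=\operatorname{supp}p,\ \|q-p\|<\eta\}.
\]
This set is never empty, and we denote the constant by $\bar h(p)$. At a regular rational point, $\bar h(p)=h(p)$.

A random network with a root $o$, considered up to isomorphism, is \emph{unimodular} \cite{AL07} if it obeys the mass transport principle
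\[
\E\sum_j F(\cN,o,j)=\E\sum_j F(\cN,j,o)
\]
for every nonnegative measurable isomorphism-invariant $F$. Examples include a finite network with a uniform root, a Cayley graph with ports numbered by the generators and any translation-invariant random input, and any local weak limit of finite networks. By taking $F(\cN,i,j)$ to be the indicator that a property fails at $i$, one sees that a property that holds almost surely at the root holds almost surely at all nodes.

Let $\cI$ be the $\sigma$-field of events that do not depend on the position of the root. The \emph{frequency vector} of a unimodular network is
\[
p=\E[\xi_o\mid\cI].
\]
The network is \emph{ergodic} if $\cI$ is trivial, in which case $p$ is simply the law of $x_o$. For a finite network with a uniform root, we recover the usual frequencies.

Our negative results involve only \emph{rings} (with at least three nodes) and the \emph{line} $\Z$, always with port $1$ leading to the left and port $2$ to the right. An \emph{ergodic line} is the line with a stationary ergodic input. For a word $w$, let $\mu_w$ be the law of a uniformly random shift of the sequence $\cdots www\cdots$. We call such laws \emph{periodic}. They are ergodic, and the nodes of the corresponding line behave exactly like those of the ring with input $w$.

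\section{Necessary conditions for settling}

We first show that settling cannot be guaranteed at a point that is not regular. The input that we construct imitates, at successive scales, rings with alternating answers.

\begin{theorem}\label{thm:nec}
Suppose that an algorithm, possibly with infinite memory, computes $h$ on all rings, and that $p\in D$ is not regular for $h$. Then there is an ergodic line with frequency vector $p$ on which, almost surely, no node settles.
\end{theorem}

\begin{proof}
Since $Y$ is finite, there are two values $a\neq b$, each of which is taken by $h$ at points with the support of $p$ that are arbitrarily close to $p$. Let $\epsilon_k=2^{-k}$ for $k\geq1$. Choose $q_k\in D_\Q$ with $h(q_k)$ alternately equal to $a$ and $b$, and with
\[
(1-\epsilon_k/2)\,p\leq q_k\leq(1+\epsilon_k/2)\,p
\]
coordinatewise. Then $(1-\epsilon_k)q_k\leq(1-\epsilon_k/2)p\leq q_{k+1}$.

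We define words $w_k$, of length $n_k\geq3$ and frequency vector $q_k$, together with increasing times $t_k$. The word $w_1$ is arbitrary subject to these conditions. Given $w_k$, let $t_k\geq n_k$ be a time at which all nodes of the ring $w_k$ output $h(q_k)$. Choose $n_{k+1}\geq 2t_k/\epsilon_k$ so that $n_{k+1}q_{k+1}$ and $N_k=(1-\epsilon_k)n_{k+1}/n_k$ are integral. Let $w_{k+1}$ consist of $N_k$ copies of $w_k$, followed by a word whose letter counts form the nonnegative integer vector $n_{k+1}\big(q_{k+1}-(1-\epsilon_k)q_k\big)$.

Write $\mu_k=\mu_{w_k}$. For all but at most $\epsilon_kn_{k+1}+2t_k$ positions of $w_{k+1}$, the window of radius $t_k$ lies within the copies of $w_k$. Hence, for every event $B$ determined by $x_{-t_k},\ldots,x_{t_k}$,
\[
|\mu_{k+1}(B)-\mu_k(B)|\leq\epsilon_k+2t_k/n_{k+1}\leq2\epsilon_k .
\]
It follows that $\mu_k$ converges weakly to a stationary law $\mu$, and that $|\mu(B)-\mu_k(B)|\leq4\epsilon_k$ for every such $B$.

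Let $B_k$ be the event that $y_0(t_k)=h(q_k)$ and that $x_1,\ldots,x_{n_k}$ have frequency vector $q_k$. Since $\mu_k(B_k)=1$, we have $\mu(B_k)\geq1-4\epsilon_k$. By the Borel--Cantelli lemma, $\mu$-almost surely $B_k$ holds for all large $k$. The same is then true under some ergodic component $\nu$ of $\mu$. Under $\nu$, node $0$ almost surely does not settle, and by stationarity neither does any other node. By Birkhoff's theorem, the frequency vector of $\nu$ is $\lim_k q_k=p$.
\end{proof}

One might hope to avoid this obstruction by letting the algorithm choose its own answer in a wide range of frequencies. The next result rules this out.

\begin{theorem}\label{thm:margin}
Let the inputs and outputs be binary, and let $0<\alpha<1/2$. No algorithm, even with infinite memory, has all three of the following properties.
\begin{enumerate}
\item[(i)] On every ring, all nodes settle on a common value.
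\item[(ii)] All nodes settle on $0$ on every ring with $p_1<\alpha$, and on $1$ on every ring with $p_1>1-\alpha$.
\item[(iii)] On every ergodic line, almost surely every node settles.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm, and read a blank output as $0$. Let $\cM$ be the compact convex set of stationary laws on $\{0,1\}^\Z$. Its weak topology is given by the norm $\|\mu-\nu\|=\sum_j2^{-j}|\mu(B_j)-\nu(B_j)|$, where $B_1,B_2,\ldots$ enumerates the cylinder sets. Periodic laws are dense in $\cM$ \cite{Pa61}. By (i), each periodic law has a final output $c\in\{0,1\}$. Define
\[
\psi_t(\mu)=\mu\big(y_0(t)=1\big),\qquad
\phi_t(\mu)=\mu\big(y_0(s)\neq y_0(t)\text{ for some }s>t\big).
\]
The function $\psi_t$ is continuous. The function $\phi_t$ is affine, and it is lower semicontinuous because its event is open. By (iii) and the ergodic decomposition, $\phi_t(\mu)\to0$ for every $\mu\in\cM$. Thus the closed sets $F_t=\{\phi_t\leq1/8\}$ cover $\cM$. For a periodic law with final output $c$,
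\begin{equation}\label{eq:psi}
|\psi_t(\mu)-c|\leq\phi_t(\mu).
\end{equation}

Let $U_c$ be the set of laws that have a neighborhood in which every periodic law has final output $c$. The sets $U_0$ and $U_1$ are open and disjoint, and they are nonempty by (ii). Their union is dense. Indeed, by Baire's theorem, every nonempty open set has a nonempty open subset that is contained in some $F_t$. We may shrink this subset until $\psi_t$ varies on it by less than $1/2$, and then by \eqref{eq:psi} its periodic laws all have the same final output.

Let $\Gamma=\overline{U_0}\cap\overline{U_1}$. The two closures cover $\cM$, so every segment from $U_0$ to $U_1$ meets $\Gamma$. In particular, $\Gamma$ is nonempty and compact. It is also disjoint from $U_0\cup U_1$. Applying Baire's theorem within $\Gamma$, we find a time $t$ and an open ball $V$, with center $\gamma\in\Gamma$ and radius $\rho$, such that $\Gamma\cap V\subseteq F_t$. By the symmetry between the two outputs, we may assume that $\psi_t(\gamma)\geq1/2$. After decreasing $\rho$, we have $\psi_t>1/4$ on $V$.

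Choose $\mu_1\in U_1$ with $\|\mu_1-\gamma\|<\rho/3$, and let $\delta\in(0,\rho/3)$ be the distance from $\mu_1$ to $\Gamma$. Since $\Gamma\subseteq\overline{U_0}$, there is a periodic $\mu_0\in U_0$ with $\|\mu_0-\mu_1\|<2\delta$. Both laws lie in $V$, and \eqref{eq:psi} gives $\phi_t(\mu_0)>1/4$. The segment between them contains a point $\nu=\theta\mu_0+(1-\theta)\mu_1$ of $\Gamma\cap V$. From $\delta\leq\|\nu-\mu_1\|<2\theta\delta$, we get $\theta>1/2$. Hence $\phi_t(\nu)\geq\theta\phi_t(\mu_0)>1/8$, which contradicts $\nu\in F_t$.
\end{proof}

Any two of the three properties can be achieved with finite memory. The majority algorithm of \cite{HOT11} has (i) and (ii), and a constant output has (i) and (iii). For (ii) and (iii), estimate $p_1$ to within $1/2-\alpha$ by Corollary \ref{cor:cont} below, and compare the estimate with $1/2$.

\section{Reduction to the computation of cluster averages}

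All of our positive results follow from one theorem, which is proved in Section \ref{sec:proof}. A \emph{cluster procedure} is a Turing machine that is given the list of pairs $(x_i,y_i)$ for the nodes of a finite set $C$, works in space $O(|C|)$, and halts with new values for the $y_i$.

\begin{theorem}\label{thm:key}
There is an isomorphism-invariant rule that assigns to each network a sequence of partitions $\Pi_0,\Pi_1,\ldots$ into finite connected sets, called clusters, with the following properties. Here $C_r(i)$ is the cluster of $i$ in $\Pi_r$, and $\hat p_r(i)=p(C_r(i))$.
\begin{enumerate}
\item[(a)] The partition $\Pi_0$ consists of singletons. Each cluster of $\Pi_{r+1}$ is a cluster of $\Pi_r$ or the union of two of them. The cluster $C_r(i)$ is determined by a ball around $i$ whose radius depends only on $r$.
\item[(b)] On every unimodular network, almost surely $\hat p_r(i)\to p$ for all $i$.
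\item[(c)] For every cluster procedure, there is a finite-memory algorithm that applies it to each cluster of $\Pi_r$, in successive rounds $r=0,1,\ldots$, and changes the outputs in no other way. The nodes of a cluster are listed in an isomorphism-invariant order. Each node completes each round in finite time. If all degrees are at most $\bar d$, this time is bounded in terms of $r$, $\bar d$, and the procedure.
\end{enumerate}
\end{theorem}

We will often use the following consequence of (a). For a nonnegative measurable function $\varphi(i)=\varphi(\cN,i)$, the mass transport principle with $F(\cN,i,j)=\varphi(i)1_{\{j\in C_r(i)\}}/|C_r(i)|$ gives
\begin{equation}\label{eq:avg}
\E\,\varphi(o)=\E\Big[\frac1{|C_r(o)|}\sum_{i\in C_r(o)}\varphi(i)\Big].
\end{equation}
Let $\cF_r$ be the $\sigma$-field of events that are unaffected when the root is moved within $C_r(o)$. Then $\cF_0\supseteq\cF_1\supseteq\cdots\supseteq\cI$. Applying \eqref{eq:avg} to the coordinates of $1_B\,\xi$, for $B\in\cF_r$, we get
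\begin{equation}\label{eq:mart}
\hat p_r(o)=\E[\xi_o\mid\cF_r].
\end{equation}
Thus $\hat p_r(o)$ is a bounded reverse martingale.

\begin{theorem}[Sufficient condition for settling]\label{thm:suff}
Let $h$ be computable. There is a finite-memory algorithm that computes $h$ on all finite networks and has the following property. On every unimodular network, almost surely on the event that $p$ is regular for $h$, every node settles on $\bar h(p)$.
\end{theorem}

\begin{proof}
Let $(A_d)$ compute $h$, and let $s$ be the number of states of $A_2$. Given $C$, a Turing machine can simulate $A_2$ on the ring whose input consists of three copies of the values in $C$. This ring has at most $s^{3|C|}$ configurations. After that many steps its evolution is periodic, so its output is the final one, namely $h(p(C))$. The simulation and its step counter fit in space $O(|C|)$. Setting every $y_i$ to $h(p(C))$ is therefore a cluster procedure, and Theorem \ref{thm:key}(c) yields an algorithm in which the successive outputs of node $i$ are $h(\hat p_0(i)),h(\hat p_1(i)),\ldots$.

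On a finite network, the partitions eventually stop changing. By Theorem \ref{thm:key}(b), we then have $\hat p_r(i)=p$, and the outputs settle on $h(p)$.

On a general unimodular network, $\mathbb P(x_o=k,\ p_k=0)=\E[p_k1_{\{p_k=0\}}]=0$ for every $k$. So, almost surely, no node holds a value outside the support of $p$. Since $\hat p_r(i)\to p$, the vectors $\hat p_r(i)$ and $p$ have the same support for all large $r$. If $p$ is regular, it follows that $h(\hat p_r(i))=\bar h(p)$ for all large $r$.
\end{proof}

Together with Theorem \ref{thm:nec}, this answers the question raised in the introduction.

\begin{corollary}\label{cor:iff}
Let $h$ be computable and let $p\in D$. The following are equivalent, with finite or with infinite memory.
\begin{enumerate}
\item[(a)] Some algorithm computes $h$ on all finite networks, and almost surely settles at every node of every ergodic unimodular network with frequency vector $p$.
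\item[(b)] The point $p$ is regular for $h$.
\end{enumerate}
Moreover, these conditions hold at all $p\in D$ if and only if $h(q)$ depends only on the support of $q$.
\end{corollary}

\begin{proof}
Only the last sentence remains to be proved. If all points are regular, then $\bar h$ is locally constant on the set of points with a given support. This set is convex, so $\bar h$ is constant on it. The converse is immediate.
\end{proof}

We next turn to two tasks that can be solved at every frequency vector. In the first, the output of a node is its number of pebbles. Let $\bar x=\sum_k kp_k$.

\begin{theorem}[Quantized consensus]\label{thm:pebbles}
There is a finite-memory algorithm that gives node $i$ initially $x_i$ pebbles, only redistributes pebbles within finite connected sets, and has the following properties on every unimodular network. The expected number of changes of the pile at the root is at most $K^2$. Almost surely, every pile settles on a value $u_i^*\in\{\lfloor\bar x\rfloor,\lceil\bar x\rceil\}$. Finally, $\E[u_o^*\mid\cI]=\bar x$.
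\end{theorem}

\begin{proof}
We use the following cluster procedure. Replace each blank output by $x_i$. Then, as long as the largest and smallest piles of the cluster differ by at least two, move one pebble from the former to the latter. Let $u_i^r\in X$ be the pile at $i$ after round $r$, so that $u_i^0=x_i$.

A move affects two nodes and decreases the sum of the squares of the piles by at least two. In each cluster, the number of piles changed in round $r$ is therefore at most the decrease of this sum. By \eqref{eq:avg},
\[
\mathbb P(u_o^r\neq u_o^{r-1})\leq\E[(u_o^{r-1})^2]-\E[(u_o^r)^2].
\]
Summing over $r$ gives the bound $K^2$. Hence all piles settle almost surely.

The partitions are nested, so the average pile in $C_r(o)$ after round $r$ is $m_r=\sum_k k\,\hat p_r(o)_k$. Every pile in this cluster equals $\lfloor m_r\rfloor$ or $\lceil m_r\rceil$. Let $\chi(u)$ be the distance from $u$ to the interval $[\lfloor\bar x\rfloor,\lceil\bar x\rceil]$. Since $\chi$ is affine between consecutive integers, the average of $\chi(u_i^r)$ over $C_r(o)$ equals $\chi(m_r)$. By \eqref{eq:avg} and Theorem \ref{thm:key}(b), $\E\chi(u_o^r)=\E\chi(m_r)\to0$. Thus $\chi(u_o^*)=0$ almost surely. Similarly, $\E[u_o^r\mid\cI]=\E[m_r\mid\cI]=\bar x$, and bounded convergence gives the last assertion.
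\end{proof}

\begin{corollary}\label{cor:cont}
Let $G:D\to\mathbb R$ be continuous and let $\epsilon>0$. There is a finite-memory algorithm under which, on every unimodular network, almost surely each node settles on a value within $\epsilon$ of $G(p)$. This value may depend on the node.
\end{corollary}

\begin{proof}
Let $\tilde G$ be a rational-valued function that is constant on the cells of a finite rational grid and is within $\epsilon/8$ of $G$. The cluster procedure replaces $y_i$ by $\tilde G(p(C))$ only if $y_i$ is blank or differs from that number by more than $\epsilon/2$. From some round on, $|\tilde G(\hat p_r(i))-G(p)|<\epsilon/4$. After that round, $y_i$ is replaced at most once, and its final value is within $3\epsilon/4$ of $G(p)$.
\end{proof}

In \cite{HOT09}, the nodes pass from leveled piles to a common output by tracking the maximum of inputs that eventually stop changing. Theorem \ref{thm:pebbles} shows that the leveling survives on infinite networks, so the tracking must be what fails.

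\begin{corollary}\label{cor:max}
No algorithm, even with infinite memory, has the following property. Whenever the nodes of the line receive time-varying inputs $u_i(t)\in\{0,1,2\}$ that are stationary and ergodic in $i$, and eventually constant in $t$ for each $i$, almost surely every node settles on $\max_i\lim_t u_i(t)$.
\end{corollary}

\begin{proof}
Feed such an algorithm with the piles of Theorem \ref{thm:pebbles}, for $K=2$. On an ergodic line, the piles form an ergodic process, and the largest final pile is almost surely $\lceil\bar x\rceil$. The combined algorithm would thus settle on $\lceil p_1+2p_2\rceil$ on every ergodic line, and in particular on every ring. The point $(1/2,0,1/2)$ is not regular for this function, which contradicts Theorem \ref{thm:nec}.
\end{proof}

Since finite networks have unimodular limits, Theorem \ref{thm:key} also yields bounds that are uniform in the network size. The placement of the inputs in the next result is arbitrary.

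\begin{corollary}\label{cor:exp}
Fix a computable $h$ and positive numbers $\bar d,\gamma,\eta,\epsilon$. There is a time $T$ with the following property. Consider any $n$-node network whose degrees are at most $\bar d$, whose Laplacian has spectral gap at least $\gamma$, and whose frequency vector $p$ is such that $h$ is constant on the rational points within distance $\eta$ of $p$. Then, under the algorithm of Theorem \ref{thm:suff}, all but $\epsilon n$ nodes output $h(p)$ at all times $t\geq T$.
\end{corollary}

\begin{proof}
For a finite network with a uniform root, let $e_r=\E\|\hat p_r(o)-p\|_2^2$. By \eqref{eq:mart}, $e_r$ is nonincreasing in $r$. The mean of $\hat p_r(o)$ is $p$, so the spectral gap gives
\begin{equation}\label{eq:gap}
2\gamma e_r\leq\E\sum_{j\sim o}\|\hat p_r(o)-\hat p_r(j)\|_2^2 .
\end{equation}
We claim that $e_r\to0$ uniformly over the networks with the given degree bound and gap. Otherwise, there are $c>0$ and such networks $\cN_m$ with $e_m(\cN_m)\geq c$. Since the degrees are bounded, a subsequence converges locally to a unimodular network \cite{AL07}. By Theorem \ref{thm:key}(a), the right-hand side of \eqref{eq:gap} passes to the limit for each fixed $r$. In the limit network, it is therefore at least $2\gamma c$ for every $r$. This contradicts Theorem \ref{thm:key}(b) and bounded convergence.

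Choose $r$ so that $e_r\leq\epsilon\eta^2$ for all of these networks. By Doob's maximal inequality, the fraction of nodes $i$ with $\|\hat p_s(i)-p\|_2\geq\eta$ for some $s\geq r$ is at most $\epsilon$. Take $T$ to be the bound in Theorem \ref{thm:key}(c) for round $r$.
\end{proof}

We close this section with some examples. The functions involved are computable by \cite{HOT11}.

\begin{enumerate}
\item[(a)] The binary majority function is regular everywhere except at $p_1=1/2$.
\item[(b)] The most popular value, with ties broken by index, is regular exactly where there is no tie for first place.
\item[(c)] Interval averaging returns $\bar x$ if it is an integer, and otherwise the open unit interval that contains it. It fails to be regular exactly when $\bar x$ is an integer and at least two values occur. At such a point, the piles of Theorem \ref{thm:pebbles} all settle on $\bar x$, although no algorithm can always settle on the report that the mean is an integer.
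\item[(d)] Let $H:D\to Y$ be measurable and let $\epsilon>0$. By \cite{HOT11}, $H$ agrees, outside a set of measure $\epsilon$, with a computable function built from finitely many rational boxes. That function is regular off finitely many hyperplanes. Hence one algorithm almost surely settles on $H(p)$ on all ergodic unimodular networks whose frequency vector lies outside a set of measure $\epsilon$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:key}}\label{sec:proof}

We first define the partitions, then prove that their averages converge, and finally show how finite automata can construct them.

\subsection{The merging rule}

Each cluster $C$ carries a spanning tree, a distinguished port called its \emph{origin}, and an integer \emph{age}. Initially, the clusters are singletons, with origin at port $1$ and age $0$. Let $v(C)=\sum_{i\in C}d(i)$ be the number of ports of $C$, and let $c(C)=|C|\,p(C)$ be its vector of counts.

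The ports of $C$ are arranged in a \emph{tour}, as follows. Port numbers at a node are read cyclically. If the edge at port $(i,a)$ is not in the tree, the successor of this port is $(i,a+1)$. If it is in the tree and its other end is $(j,b)$, the successor is $(j,b+1)$. For a singleton, this is a single cycle. Joining two trees by an edge exchanges the successors of two ports on different cycles, and so joins these cycles. Hence the tour is always a single cycle. We number its ports $0,\ldots,v(C)-1$, starting from the origin.

Encode $(v(C),c(C))$ as an integer $N$ by iterating Cantor's pairing function, and let the \emph{period} $\pi(C)$ be the $N$th prime. Then $\pi(C)\geq v(C)$, the period is bounded by a polynomial in $v(C)$, and clusters with different counts have different prime periods.

For a port $e$ of $C$ that leads to a node of the cluster $B$, possibly with $B=C$, let
\[
\Delta(e)=\|p(C)-p(B)\|,\qquad g(e)=\big\lceil\,|C|\,\Delta(e)\,\big\rceil\in\{0,\ldots,|C|\}.
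\]
The port $e$ is \emph{eligible} if $g(e)\geq1$ and $2g(e)\geq g(e')$ for all ports $e'$ of $C$. The partition $\Pi_{r+1}$ is obtained from $\Pi_r$ in three steps.
\begin{enumerate}
\item[(a)] Each cluster $C$ selects the port whose number is its age modulo $\pi(C)$. If this port exists and is eligible, the cluster makes an \emph{offer} on it.
\item[(b)] Two clusters that make offers on the two ends of the same edge merge, and this edge joins their trees. Their counts differ, because $g\geq1$ on the edge. The new cluster takes the origin of the one with the lexicographically larger counts, and has age $0$.
\item[(c)] Every cluster that does not merge increases its age by one.
\end{enumerate}
A cluster makes at most one offer per round, so clusters merge in pairs and $|C_r(i)|\leq2^r$. The fate of a cluster depends only on the clusters within two adjacency steps of it. Part (a) of the theorem follows by induction on $r$, and we may use \eqref{eq:avg} and \eqref{eq:mart}.

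\subsection{Convergence of the cluster averages}

Let
\[
\lambda_r(i)=1-\frac{|C_r(i)|}{|C_{r+1}(i)|}.
\]
If $C_r(i)$ merges with $B$ in round $r$, let $\Delta_r(i)=\|\hat p_r(i)-p(B)\|$. If it does not merge, let $\Delta_r(i)=0$.

\begin{lemma}\label{lem:energy}
On every unimodular network, $\E\sum_r\lambda_r(o)\Delta_r(o)^2\leq2$.
\end{lemma}

\begin{proof}
Suppose that $C$ and $B$ merge in round $r$, and that they make up fractions $1-\lambda$ and $\lambda$ of their union. Let $\zeta=p(B)-p(C)$. The increment $\hat p_{r+1}-\hat p_r$ equals $\lambda\zeta$ on $C$ and $-(1-\lambda)\zeta$ on $B$. The average of its squared Euclidean norm over the union is therefore $\lambda(1-\lambda)\|\zeta\|_2^2$. The function $\lambda_r$ equals $\lambda$ on $C$ and $1-\lambda$ on $B$, so the average of $\lambda_r\Delta_r^2$ is $2\lambda(1-\lambda)\|\zeta\|^2$. On a cluster that does not merge, both averages vanish. Since $\|\zeta\|\leq\|\zeta\|_2$, equation \eqref{eq:avg} for $\Pi_{r+1}$ gives
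\[
\E[\lambda_r(o)\Delta_r(o)^2]\leq2\,\E\|\hat p_{r+1}(o)-\hat p_r(o)\|_2^2
=2\big(\E\|\hat p_r(o)\|_2^2-\E\|\hat p_{r+1}(o)\|_2^2\big),
\]
where the equality follows from \eqref{eq:mart}. We now sum over $r$.
\end{proof}

The next lemma is deterministic, and is the reason for the definition of eligibility.

\begin{lemma}\label{lem:const}
Suppose that, for every node $i$ of a network, $\hat p_r(i)$ converges to a limit $\hat p(i)$ and $\sum_r\lambda_r(i)\Delta_r(i)^2<\infty$. Then $\hat p(i)$ is the same for all $i$.
\end{lemma}

\begin{proof}
We first show that if $i$ has a neighbor $j$ with $\delta=\|\hat p(i)-\hat p(j)\|>0$, then $C_r(i)$ is eventually constant. Suppose instead that $|C_r(i)|\to\infty$. For large $r$, the port from $i$ to $j$ has $\Delta\geq\delta/2$. Every eligible port $e$ of $C=C_r(i)$ then satisfies
\[
|C|\,\Delta(e)+1\geq g(e)\geq|C|\,\delta/4 ,
\]
so that $\Delta(e)\geq\delta/8$ once $|C|\geq8/\delta$. Thus $\Delta_r(i)\geq\delta/8$ at all sufficiently late mergers, and the hypothesis gives $\sum_r\lambda_r(i)<\infty$. Since each $\lambda_r(i)$ is less than $1$,
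\[
\lim_{R\to\infty}\frac1{|C_R(i)|}=\prod_{r\geq0}\big(1-\lambda_r(i)\big)>0,
\]
which is a contradiction.

Now let $\delta^*$ be the supremum of $\|\hat p(i)-\hat p(j)\|$ over all edges, and suppose that $\delta^*>0$. Choose an edge $\{i,j\}$ with $\delta=\|\hat p(i)-\hat p(j)\|>\delta^*/2$. By the first part, the clusters of $i$ and $j$ are eventually fixed sets $C$ and $B$, with $p(C)=\hat p(i)$ and $p(B)=\hat p(j)$.

Let $e$ be the port from $i$ to $j$. For each of the finitely many ports $e'$ of $C$, the quantity $\Delta(e')$ converges to a limit that is at most $\delta^*<2\delta$. In all sufficiently late rounds, we therefore have
\[
g(e')\leq\lceil2|C|\delta\rceil\leq2\lceil|C|\delta\rceil=2g(e).
\]
Since also $g(e)\geq1$, the port $e$ is eligible in all of these rounds. The same argument applies to the port from $j$ to $i$.

From some round on, the tours of $C$ and $B$ are fixed and their ages increase by one per round. Their periods are distinct primes, at least as large as the lengths of their tours. By the Chinese remainder theorem, there are arbitrarily late rounds in which both select the edge $\{i,j\}$. They then merge, which is a contradiction. Hence $\delta^*=0$, and the lemma follows because the network is connected.
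\end{proof}

We can now prove part (b). By \eqref{eq:mart} and the reverse martingale convergence theorem, $\hat p_r(o)$ converges almost surely. Together with Lemma \ref{lem:energy}, this shows that the hypotheses of Lemma \ref{lem:const} hold almost surely at the root, and hence at all nodes. The limit $\hat p(o)$ is therefore almost surely equal to an $\cI$-measurable vector. Since $\cI\subseteq\cF_r$,
\[
\hat p(o)=\E[\hat p(o)\mid\cI]=\lim_r\E[\hat p_r(o)\mid\cI]=\E[\xi_o\mid\cI]=p .
\]

\subsection{Implementation by finite automata}

It remains to prove part (c). Two points need care: there is no global signal for the end of a round, and a cluster may be too small to store the size of a neighbor.

\paragraph{Tapes.}
We place at every port a cell with a bounded number of bits. A node sends the content of each cell through the corresponding port. In one time step, a cell can then read the cell at the other end of its edge, as well as the preceding and following cells of its own node. Any finite-state rule of this kind is an algorithm with finite $M$ and $\log|Z_d|=O(d)$.

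A cell records whether its edge is in a tree and whether it is an origin. The cell at port $1$ also gives access to $x_i$ and $y_i$. A token can move to the next or previous port of the tour in at most two time steps. The tour is thus a circular tape with $v(C)\geq|C|$ cells and a marked origin. Using separate tracks, a cluster can run a fixed number of Turing machines with space $O(v(C))$.

Each cluster runs two machines, a \emph{controller} and a \emph{server}. Machines communicate across non-tree edges through mailboxes in the two end cells. Each symbol of a dialogue is acknowledged, so that the speeds of the machines are irrelevant. A non-tree edge with both ends in the same cluster needs no special treatment: the controller then talks to its own server.

\paragraph{One round.}
The controller stores the parity of $r$ and the age modulo the period. In round $r$, it proceeds as follows.
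\begin{enumerate}
\item[1.] It runs the cluster procedure, with the nodes listed in the order in which the tour visits their first ports, and writes the new outputs. It computes $c(C)$, $v(C)$, and $\pi(C)$, all of which have $O(1+\log v(C))$ bits. It then starts the server, giving it $c(C)$ and the parity of $r$. The server circles the tour. Whenever it sees a request with that parity at the other end of an edge, it conducts the dialogue of step 2 to completion.

\item[2.] The controller visits its non-tree ports one at a time. At each port $e$, it posts a request marked with the parity of $r$ and waits for the server on the other side. The two machines compare the sizes of their clusters by alternately sending one mark per node. The machine of the smaller cluster, or the controller in case of a tie, then sends its counts. The other machine computes $g(e)$ and, if it is the server, sends back the result. Since $g(e)\leq|C|$, neither machine handles a number that is more than polynomial in the size of its own cluster. The controller retains only the largest value of $g$ and the value at the selected port. Tree ports have $g=0$.

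\item[3.] The controller delivers a \emph{verdict}, ``offer'' or ``no offer,'' across each non-tree edge. It waits until a verdict has arrived at each of its own non-tree ports. It then reads and removes these verdicts, and stops its server.

\item[4.] If both ends of an edge carried offers, the two controllers meet there and compare their counts, one mark at a time. The controller with the lexicographically smaller counts erases its origin and its work tracks, notifies the other, and disappears. The survivor makes the edge a tree edge and resets its age. A controller that does not merge increments its age. The remaining controllers then begin round $r+1$.
\end{enumerate}

\paragraph{Correctness.}
We check that different rounds do not interfere. A cluster completes a round only after receiving that round's verdict on every non-tree edge. Hence, while a request of round $r$ is pending, the cluster at the other end is in round $r-1$ or $r$, and the parity distinguishes these cases. The request is kept in the requester's cell, so it survives a merger on the other side.

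A verdict is sent only after all of its sender's requests in that round have been answered. A server is therefore not engaged in a dialogue when it is stopped, and no further request of its round can arrive. Finally, a verdict of round $r+1$ follows a dialogue of round $r+1$ on the same edge, so it arrives only after the verdict of round $r$ has been removed. By induction on $r$, the values $g(e)$, the offers, and the mergers are exactly those of the merging rule.

We also check that no cluster waits forever. Suppose that every cluster of $\Pi_r$ begins round $r$ at some finite time. A server remains active until all requests of round $r$ addressed to it have been answered. Its tour is finite, and each dialogue ends in finite time because the requesting controller does nothing else meanwhile. Every request is therefore answered. Each controller makes finitely many requests, so it delivers its verdicts. It has finitely many ports, so it also receives all the verdicts that it needs. Step 4 involves at most one other controller, which likewise completes step 3. Thus every cluster of $\Pi_{r+1}$ begins round $r+1$ at some finite time.

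If all degrees are at most $\bar d$, then a cluster of $\Pi_r$ has at most $2^r\bar d$ ports. Each delay in the preceding argument is then bounded in terms of $r$, $\bar d$, and the procedure. This completes the proof of Theorem \ref{thm:key}. \qed

\end{document}
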